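\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\estore}{e_{\mathrm{store}}}

\title{Certified Gaussian Projections from One Scalar Bracket}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short real-variable proof of the matrix and residual certificate of
\citet{li2026a} for Schur-rational functions of a Gaussian vector.
Every moment in that certificate can be written over the common denominator $S^2$.
A single pair of exponential sums bracketing $s^{-2}$ therefore encloses all of them.
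One interpolation remainder supplies both the direction and the size of the quadrature error.
The proof recovers the Loewner enclosure, the coefficient radius with its original constant,
the residual interval, and the $O(\log(1/\varepsilon)\log\log(1/\varepsilon))$ node count.
It uses no analytic continuation, Chebyshev approximation, or cumulant formulas.
The accompanying local-to-global kernel theorem follows from the chain rule.
\end{abstract}

\section{Introduction}

The regret of a fixed ridge predictor is a rational function of a hidden feature column.
Under a Gaussian model, its degree-two projection gives features for predicting one audit from others.
The projection coefficients are signed integrals that must be computed numerically.
A certified prediction needs rigorous bounds on these coefficients and on the energy they omit.

\citet[Theorem~4.1]{li2026a} supplies such bounds together with a node count.
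We take that certificate as the main theorem of the paper, since it carries the analytic work.
Its proof represents the required moments by one matrix and two scalar Laplace integrals,
with two weight functions and three tail estimates.
Complete monotonicity gives the signs of the quadrature errors.
A separate argument gives their size, through continuation to a complex half-plane,
Bernstein ellipses, and Chebyshev approximation.

We approximate the denominator before taking any expectation.
After clearing fractions, each integrand is a nonnegative polynomial,
or a positive-semidefinite polynomial matrix, multiplied by $S^{-2}$.
It is then enough to bracket the scalar function $s^{-2}$.
The bracket may have an error that grows like $e^{\kappa s}$,
because the Gaussian law absorbs this factor for small $\kappa$.
With that allowance, the classical Gauss--Radau remainder is controlled by
comparing two terms of the exponential series with its sum.

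\begin{itemize}
\item We bracket $s^{-2}$ on a half-line by positive exponential sums with an explicit gap
(Proposition~\ref{prop:bracket}).
\item We deduce the whole certificate under its original hypotheses, with one set of nodes for all moments
(Theorem~\ref{thm:certificate}).
The same panel estimate also covers Li's own finite-panel rules.
\item We derive the kernel theorem that uses these coefficients \citep[Theorem~3.1]{li2026a}
from one translation identity (Theorem~\ref{thm:kernel}).
\end{itemize}
No lemma of \citet{li2026a} is assumed.
The calibration results and experiments of that paper are separate from these two theorems and are not treated.

\section{Schur-rational tasks and their projections}
\label{sec:setting}

Let $x\sim\mathcal N(0,I_q)$ with $q\geq1$.
A \emph{profile} consists of real polynomials $P,R,S$ of degree at most two and a floor $\delta$, with
\begin{equation}
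H=P+R^2/S,\qquad P\geq0,\qquad S\geq\delta>0.
\end{equation}
Ridge regret has this form \citep{li2026b}.
The polynomial coefficients are assumed available as balls of arbitrarily small radius.
This holds when they come from exact original inputs by arithmetic and by inversion or Cholesky
factorization of positive-definite matrices, as in the regret application.

The symmetric matrix $N$ of the quadratic part of $S$ is positive semidefinite, since $S$ is bounded below.
Fix $\kappa>0$ with $2\kappa\norm N_{\mathrm{op}}<1$.
Every polynomial multiple of $e^{\kappa S}$ is then integrable.

The constant $1$ and the functions $x_j$, $(x_j^2-1)/\sqrt2$, $x_jx_k$ $(j<k)$ form an orthonormal basis
of the polynomials of degree at most two.
Orthogonal projection onto their span gives
\begin{equation}
H=\mu+F+r,\qquad F=a^\top x+\tfrac12(x^\top Bx-\tr B),
\label{eq:projection}
\end{equation}
with $\mu=\E H$, $a=\E[Hx]$, and $B=\E[H(xx^\top-I)]$.
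The coordinates of $F$ in this basis are $\beta=(a_j,\ B_{jj}/\sqrt2,\ B_{jk}\ (j<k))$.
The residual energy is
\begin{equation}
\rho^2=\E r^2=\E H^2-\mu^2-\norm\beta^2.
\label{eq:pythagoras}
\end{equation}
Put $z=(1,x^\top)^\top$ and $M=\E[zz^\top H]$, with indices $0,\ldots,q$.
Then $\mu=M_{00}$ and $\beta=\mathcal TM$ for the linear map
\begin{equation}
\mathcal TM=\bigl(M_{0j},\ (M_{jj}-M_{00})/\sqrt2,\ M_{jk}\ (j<k)\bigr),\qquad 1\leq j,k\leq q.
\end{equation}

\section{Lifted projections and the common kernel}

Several tasks may depend on one standard Gaussian vector $Z$.
Task $i$ sees $x_i=A_iZ$, where $A_iA_i^\top=I$, and has its own decomposition~\eqref{eq:projection}.

\begin{theorem}[Common kernel; Li's Theorem 3.1]
\label{thm:kernel}
Let the $H_i$ be square integrable and set $C_{ij}=A_iA_j^\top$. Then
\[
K_{ij}:=\E[F_iF_j]=a_i^\top C_{ij}a_j+\tfrac12\tr(B_iC_{ij}B_jC_{ij}^\top).
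\]
The pairs $(a_i,B_i)$ and $(A_i^\top a_i,A_i^\top B_iA_i)$ have the same value of $\norm a^2+\norm B_F^2/2$.
The matrix $K_r=\operatorname{Cov}(H)-K$ is positive semidefinite, and $|(K_r)_{ij}|\leq\rho_i\rho_j$.
\end{theorem}

Appendix~\ref{app:kernel} gives the proof.
The kernel thus reduces to the local coefficients, which we now certify.

\section{Certification from a scalar bracket}

Define the nonnegative polynomial $W=PS+R^2$. Then
\begin{equation}
zz^\top H=(zz^\top WS)\,S^{-2},\qquad H^2=W^2\,S^{-2}.
\label{eq:common}
\end{equation}
The only factor that is not a polynomial is the same in both expressions.

\begin{proposition}[Scalar bracket]
\label{prop:bracket}
Let $n\geq1$ and $J=\lceil\log_2(1+3n/(\kappa\delta))\rceil$.
Positive Gauss and left-Radau rules on $J$ geometric panels give functions $\varphi_-,\varphi_+$
such that, for every $s\geq\delta$,
\begin{equation}
\varphi_-(s)\leq s^{-2}\leq\varphi_+(s),\qquad
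\varphi_+(s)-\varphi_-(s)\leq2\delta^{-2}4^{-n}e^{\kappa(s-\delta)}.
\label{eq:bracket}
\end{equation}
Each is a positive combination of exponentials $e^{-us}$ with $u\geq0$.
Together they use at most $(2n+1)J+1$ nodes $u$.
\end{proposition}

Substituting the bracket in Equation~\eqref{eq:common} defines
\begin{equation}
L=\E[zz^\top WS\varphi_-(S)],\qquad
U=\E[zz^\top WS\varphi_+(S)],\qquad
\Sigma_\pm=\E[W^2\varphi_\pm(S)].
\label{eq:enclosures}
\end{equation}
These are finite sums of the \emph{node values} $\E[zz^\top WSe^{-uS}]$ and $\E[W^2e^{-uS}]$.
Both have closed forms that take $O(q^3)$ operations per node.
The error constant is the finite exponential moment
\[
\Lambda=2\delta^{-2}\,\E\bigl[(\norm z^2WS+W^2)\,e^{\kappa(S-\delta)}\bigr].
\]

\begin{theorem}[Moment and residual certificate; Li's Theorem 4.1]
\label{thm:certificate}
Fix a profile.
\begin{enumerate}
\item[(i)] The quantities in Equation~\eqref{eq:enclosures} satisfy
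\begin{gather}
L\preceq M\preceq U,\qquad \Sigma_-\leq\E H^2\leq\Sigma_+,\label{eq:order}\\
\tr(U-L)+\Sigma_+-\Sigma_-\leq\Lambda4^{-n}.\label{eq:gap}
\end{gather}
Ball arithmetic on the original inputs returns stored versions that satisfy~\eqref{eq:order},
with an arbitrarily small increase in the left side of~\eqref{eq:gap}.

\item[(ii)] Take any $L,U,\Sigma_\pm$ satisfying~\eqref{eq:order}.
Let $\widehat M=(L+U)/2$, and let the stored vector $\widehat\beta$ satisfy
$\norm{\widehat\beta-\mathcal T\widehat M}\leq\estore$.
Then $\mu\in[L_{00},U_{00}]$,
\begin{equation}
\norm{\beta-\widehat\beta}\leq e_\beta:=\sqrt{(q+1)/2}\,\norm{U-L}_F/2+\estore,
\label{eq:ball}
\end{equation}
and
\begin{equation}
\Sigma_--U_{00}^2-(\norm{\widehat\beta}+e_\beta)^2\leq\rho^2\leq
\Sigma_+-\max(0,L_{00})^2-\max(0,\norm{\widehat\beta}-e_\beta)^2.
\label{eq:residual}
\end{equation}

\item[(iii)] With sufficient arithmetic and storage precision, the mean radius, $e_\beta$,
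and the width of the interval~\eqref{eq:residual} are all at most $\varepsilon$ using
$O(\log(1/\varepsilon)\log\log(1/\varepsilon))$ shared nodes as $\varepsilon\to0$.
The implied constant depends only on $q$, $\kappa\delta$, and $\Lambda$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:certificate} proves the proposition and the theorem.
Table~\ref{tab:comparison} lists the steps that change.
Our rules are not rescaled Legendre rules, and they bracket the term $P$ instead of integrating it exactly.
We make no claim about running time relative to Li's implementation.
Appendix~\ref{app:original} shows that the proof applies equally to the original finite-panel rules.

\begin{table}[ht]
\centering
\small
\caption{Steps in the two proofs of the certificate.}
\label{tab:comparison}
\begin{tabular}{lll}
\toprule
Step & \citet[Appendix C]{li2026a} & This proof\\
\midrule
Integrands & one matrix and two scalar moment functions & the scalar $e^{-tu}$\\
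Weights and tails & two weights, three tail bounds & one weight, one tail mass\\
Error sign & complete monotonicity of scalarizations & interpolation remainder\\
Error size & continuation, ellipses, Chebyshev approximation & the same remainder\\
Node values & tilted moments and fourth-order cumulants & derivatives of one formula\\
Norm of $\mathcal T$ & orthogonal splitting of the matrix space & Cauchy--Schwarz\\
\bottomrule
\end{tabular}
\end{table}

\section{Related work}

Both theorems are due to \citet{li2026a}, whose proof of the certificate is the only earlier one we know.
We retain from it the moment matrix, the Laplace representation, the doubling panels,
the trace argument for the midpoint error, and the conversion of entrywise balls to Loewner bounds.
Our changes are the common denominator, the pointwise bracket, and the resulting real-variable rate proof.

The remainder formula for Gauss-type rules goes back to Markov.
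Its use for opposite-sided Gauss and Radau bounds is standard \citep{gautschi2004,golub2010}.
Ball arithmetic is described by \citet{johansson2017}.

The closest precedent for Proposition~\ref{prop:bracket} is \citet{jiang2017}.
They approximate power functions by Gauss rules on dyadic intervals, estimate the real-variable remainder,
and obtain a $\log(1/\varepsilon)\log\log(1/\varepsilon)$ term count.
Their bound is an absolute error on a bounded range, obtained with Leibniz's rule, Stirling's formula,
and a separate first interval.
\citet{bayer2023} place the weight inside the Gauss rule on each geometric panel, as we do.
\citet{plonka2026} use Gauss--Laguerre sums for the reciprocal, changing the sum between ranges of the argument.
Our variant gives signed bounds on a whole half-line, and its factor $e^{\kappa s}$
lets the first panel be treated like the others.

Moments of quadratic-form ratios are classically obtained by differentiating and integrating a joint
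generating function \citep{magnus1986,bao2013}.
We use that device for the node values.
Reading chaos coefficients from derivatives under translation is also classical \citep{stroock1987}.

\section{Conclusion}

A common denominator reduces the certificate to a bracket for one scalar function.
Positivity carries that bracket to all the required Gaussian moments.
The remainder that orders the Gauss and Radau values also bounds their distance,
so the node count needs no separate approximation theory.

\section*{AI Disclosure Statement}
An AI system produced the arguments and the text.
No numerical experiment or machine verification was performed.

\section*{Impact Statement}
This work shortens the verification of an existing numerical guarantee.
It uses no data and leaves the modeling assumptions of that guarantee unchanged.

\appendix
\section{Proof of the common kernel}
\label{app:kernel}

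For a square-integrable function $f$ of a standard Gaussian vector $x$, put
\[
\Phi_f(t)=\E f(x+t)=\E\bigl[f(x)e^{t^\top x-\norm t^2/2}\bigr].
\]
Cauchy--Schwarz permits differentiation under the last expectation.
The value, gradient, and Hessian of $\Phi_f$ at zero are therefore the projection coefficients $(\mu,a,B)$ of $f$.

For $g(Z)=H_i(A_iZ)$ we have $\Phi_g(t)=\Phi_{H_i}(A_it)$, because $A_iZ$ is standard Gaussian.
By the chain rule, $g$ has coefficients $(\mu_i,A_i^\top a_i,A_i^\top B_iA_i)$.
Since $\tr(A_i^\top B_iA_i)=\tr B_i$, its projection in the variable $Z$ is $\mu_i+F_i$.
Parseval's identity in the basis of Section~\ref{sec:setting} gives
\[
\E[F_iF_j]=(A_i^\top a_i)^\top(A_j^\top a_j)+\tfrac12\tr(A_i^\top B_iA_iA_j^\top B_jA_j).
\]
This is the stated kernel, and the case $i=j$ is the isometry.
Each $r_i$ is a residual of the projection in $Z$, so it is orthogonal to constants and to every $F_j$.
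Hence $K_r=(\E[r_ir_j])_{ij}$ is a Gram matrix, and both of its properties follow. \qed

\section{Proof of the moment and residual certificate}
\label{app:certificate}

\subsection{One quadrature panel}

Let $\nu$ be a finite measure on $I=[b,b+h]$ with a density that is positive in the interior.
For $\sigma\in\{0,1\}$, let $\pi_\sigma$ minimize $\int(u-b)^\sigma\pi(u)^2\,d\nu$
over monic polynomials $\pi$ of degree $n$. Put
\[
\omega_\sigma(u)=(u-b)^\sigma\pi_\sigma(u)^2,\qquad m=2n+\sigma.
\]
We use the following textbook facts \citep[Chapter~1]{gautschi2004}.
The zeros of the orthogonal polynomial $\pi_\sigma$ are simple and interior to $I$.
The interpolatory rule $Q_\sigma$ on the $n+\sigma$ distinct zeros of $\omega_\sigma$ has positive weights
and integrates polynomials of degree less than $m$ exactly.
Here $Q_0$ is the Gauss rule and $Q_1$ is the left-Radau rule.

\begin{lemma}[Sign and size on a panel]
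\label{lem:panel}
For $t\geq0$ and $f(u)=e^{-tu}$,
\[
Q_0f\leq\int_If\,d\nu\leq Q_1f,\qquad Q_1f-Q_0f\leq4^{-n}\nu(I)\,e^{(h-b)t}.
\]
\end{lemma}

\begin{proof}
Let $p$, of degree less than $m$, interpolate $f$ at the zeros of $\omega_\sigma$ counted with multiplicity.
Then $Q_\sigma f=Q_\sigma p=\int p\,d\nu$.
The Hermite remainder is $f(u)-p(u)=f^{(m)}(\xi_u)\omega_\sigma(u)/m!$ for some $\xi_u\in I$.
On $I$ we have $\omega_\sigma\geq0$ and $0\leq(-1)^\sigma f^{(m)}\leq t^me^{-bt}$.
Comparing $\pi_\sigma$ with $(u-b-h/2)^n$ gives $\int\omega_\sigma\,d\nu\leq h^\sigma(h/2)^{2n}\nu(I)$.
Therefore
\[
0\leq(-1)^\sigma\Bigl(\int_If\,d\nu-Q_\sigma f\Bigr)\leq4^{-n}\nu(I)\,e^{-bt}\,\frac{(ht)^m}{m!}.
\]
Add the two cases.
The terms with $m=2n$ and $m=2n+1$ are distinct terms of the series for $e^{ht}$.
\end{proof}

\subsection{The scalar bracket}

Take $d\nu=ue^{-\delta u}\,du$ on $[0,\infty)$, which has mass $\delta^{-2}$.
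For $s\geq\delta$, put $t=s-\delta$ and $f(u)=e^{-tu}$, so that $\int f\,d\nu=s^{-2}$.
Let $b_j=\kappa(2^j-1)$ and $T=b_J$.
The choice of $J$ gives $T\geq3n/\delta$.
With $Q_\sigma^j$ denoting the rules for $\nu$ on $[b_j,b_{j+1}]$, define
\[
\varphi_-(s)=\sum_{j=0}^{J-1}Q_0^jf,\qquad
\varphi_+(s)=\sum_{j=0}^{J-1}Q_1^jf+\nu([T,\infty))\,f(T).
\]
These are positive exponential sums in $s$ with at most $(2n+1)J+1$ nodes in total.
Lemma~\ref{lem:panel}, together with $0\leq f\leq f(T)$ on the tail, gives $\varphi_-(s)\leq s^{-2}\leq\varphi_+(s)$.

Every panel has $h-b=\kappa$, so the panel gaps sum to at most $4^{-n}\delta^{-2}e^{\kappa t}$.
The tail term is at most
\[
\nu([3n/\delta,\infty))=\delta^{-2}(1+3n)e^{-3n}\leq\delta^{-2}4^{-n},
\]
because $1+3n\leq4^n$ and $e^3>16$.
This proves Proposition~\ref{prop:bracket}. \qed

\subsection{Enclosures, node values, and rounding}

Set $s=S(x)$ in~\eqref{eq:bracket}, multiply by $zz^\top WS\succeq0$ or by $W^2\geq0$, and take expectations.
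By Equation~\eqref{eq:common}, the result is~\eqref{eq:order} and~\eqref{eq:gap}.

To compute the node values, write
$V=\tau_0S-\tau_1P-\tau_2R=v_0+v^\top x+x^\top N_\tau x$ with $N_\tau$ symmetric.
For $u\geq0$ and $\tau$ near $(u,0,0)$, the matrix $C=(I+2N_\tau)^{-1}$ is positive definite.
Completing the square, with $y=-Cv$, gives
\[
\Psi(\tau):=\E[zz^\top e^{-V}]
=\sqrt{\det C}\;e^{-v_0+v^\top Cv/2}
\begin{pmatrix}1&y^\top\\y&C+yy^\top\end{pmatrix}.
\]
Under the expectation, $-\partial_0,\partial_1,\partial_2$ insert the factors $S,P,R$.
Thus $\mathcal D=\partial_2^2-\partial_0\partial_1$ inserts $W$, and
\[
\E[zz^\top WSe^{-uS}]=-\partial_0\mathcal D\Psi(u,0,0),\qquad
\E[W^2e^{-uS}]=\mathcal D^2\Psi_{00}(u,0,0).
\]
We have $\partial C=-2C(\partial N_\tau)C$ and $\partial\log\det C=-2\tr(C\,\partial N_\tau)$.
These derivatives of order at most four therefore need one inverse, one determinant,
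and a bounded number of matrix products, for a cost of $O(q^3)$.

The moments of $\nu$ on a panel are elementary functions of its endpoints.
The nodes are panel endpoints or simple polynomial zeros,
and the polynomials and weights solve nonsingular linear systems.
Also $I+2uN\succeq I$ at every node.
For fixed $n$, ball arithmetic thus encloses $\Sigma_\pm$ and all entries of $L,U$ within any prescribed radius $\theta$.
A symmetric matrix with entries bounded by $\theta$ has operator norm at most $(q+1)\theta$.
Store the midpoints of $L$ and $U$ shifted by $-(q+1)\theta I$ and $+(q+1)\theta I$,
and store the outer endpoints for $\Sigma_\pm$.
This preserves~\eqref{eq:order} and adds $O(q^2\theta)$ to the gap, proving part~(i).

\subsection{Coefficient ball and residual interval}

The $00$ entry of~\eqref{eq:order} gives the mean interval.
Put $X=M-L$, $Y=U-M$, and $\Delta=M-\widehat M=(X-Y)/2$.
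Since $X,Y\succeq0$, we have $\tr(XY)\geq0$ and hence
\[
2\norm\Delta_F=\norm{X-Y}_F\leq\norm{X+Y}_F=\norm{U-L}_F.
\]
Cauchy--Schwarz gives $(\Delta_{jj}-\Delta_{00})^2\leq(q+1)(\Delta_{jj}^2+\Delta_{00}^2/q)$.
Summing over $j=1,\ldots,q$ yields
\[
\norm{\mathcal T\Delta}^2
\leq\sum_{0\leq j<k\leq q}\Delta_{jk}^2+\frac{q+1}2\sum_{j=0}^q\Delta_{jj}^2
\leq\frac{q+1}2\norm\Delta_F^2.
\]
The triangle inequality now gives~\eqref{eq:ball}.
Inserting the bounds on $\E H^2$, $\mu\geq0$, and $\norm\beta$ in Equation~\eqref{eq:pythagoras}
gives~\eqref{eq:residual}. This proves part~(ii).

\subsection{Node count}

Put $\eta=(\Lambda+1)4^{-n}$ and take $n$ large enough that $\eta\leq1$.
Choose the precision so that the stored gap in~\eqref{eq:gap} and $\estore$ are at most $\eta$.
Since $U-L\succeq0$, both $U_{00}-L_{00}$ and $\norm{U-L}_F$ are at most $\tr(U-L)\leq\eta$.
It follows that $e_\beta\leq(q+1)\eta$.

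If $\gamma\geq0$ lies in an interval $[\gamma_-,\gamma_+]$ of width $w$, then
$\gamma_+^2-\max(0,\gamma_-)^2\leq w(2\gamma+w)$.
Apply this to $\mu$ and $\norm\beta$, whose squares are at most $\E H^2\leq\delta^{-2}\E W^2\leq\Lambda$.
The width of~\eqref{eq:residual} is then at most
\[
\eta+\eta(2\sqrt\Lambda+\eta)+4e_\beta(\sqrt\Lambda+e_\beta)=O_{q,\Lambda}(\eta).
\]
All three errors are therefore at most $\varepsilon$ for some $n=O(\log(1/\varepsilon))$.
Since $J=O(\log(2+n/(\kappa\delta)))$, the number of nodes is
\[
(2n+1)J+1=O(\log(1/\varepsilon)\log\log(1/\varepsilon)).
\]
This proves part~(iii). \qed

\section{Relation to the original quadrature rules}
\label{app:original}

This appendix is not needed for Theorem~\ref{thm:certificate}.
It shows that the simplification does not depend on changing the algorithm.

Li's finite-panel construction integrates the polynomial terms exactly.
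It uses the measures $du$ and $u\,du=b\,du+(u-b)\,du$ on the panels $[b,\min(2b+\kappa,T)]$ that cover $[0,T]$.
Each panel has $h-b\leq\kappa$.
Apply Lemma~\ref{lem:panel} with $t=s$ to each of these nonzero measures, and take $T=3n/\delta$.
For $s\geq\delta$, the omitted tails lie in $[0,e^{-Ts}/\delta]$ and $[0,(T/\delta+\delta^{-2})e^{-Ts}]$.
We obtain brackets for $s^{-1}$ and $s^{-2}$ with gaps at most
\[
(T+\delta^{-1})\,4^{-n}e^{\kappa s}
\qquad\text{and}\qquad
(T^2/2+\delta^{-2})\,4^{-n}e^{\kappa s}.
\]
Multiply the first by $zz^\top R^2$ and by $2PR^2$, multiply the second by $R^4$, and take expectations at $s=S$.
Adding $\E[zz^\top P]$ and $\E P^2$ gives Li's enclosures of $M$ and $\E H^2$, with total gap $O(n^24^{-n})$.
Part~(ii) applies as stated.
The argument for part~(iii), with $\eta=O(n^24^{-n})$, gives the same node rate.

The sign argument in Lemma~\ref{lem:panel} does not use boundedness of the panel.
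It therefore also validates Li's half-line enclosures, which use the Gamma weights $e^{-\delta u}$ and $ue^{-\delta u}$.
We claim no rate for those rules.

\end{document}
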